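# Third-order minimax estimation in sup-norm for anisotropic Hölder classes

Claude

*Autonomous unpublished manuscript*

A function from an anisotropic Hölder class with exponents in $(0,1]$ is observed in Gaussian white noise. We obtain the first three terms of the minimax risk in the uniform norm. They follow from a minimax Gumbel law, which one estimator attains for all monotone losses of polynomial growth. The third term contains the spectral radius per unit volume of a graph on the Hölder class. We compute this constant in several cases; for Lipschitz functions of one variable it is $2/\pi$. We also show that the boundary of the cube raises the previously published leading constant in every dimension $d\ge3$, and in dimension two when the exponents differ.

**Key Words:** anisotropic Hölder class, Gumbel law, higher-order minimax risk, spectral radius, uniform norm, white noise model.

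## 1 Introduction

Suppose that we observe

$$dY_t=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW_t,\qquad t\in[0,1]^d, \tag{1}$$

with $W$ a Brownian sheet and $\sigma>0$ known. For given $\beta\in(0,1]^d$ and $L\in(0,\infty)^d$, the signal lies in

$$\Sigma=\Big\{f:\mathbb R^d\to\mathbb R:\ |f(x)-f(x')|\le\sum_{i=1}^dL_i|x_i-x_i'|^{\beta_i}\ \text{ for all }x,x'\Big\}.$$

The error is measured by $\|g\|_S=\sup_S|g|$. We treat the *cube case* $S=[0,1]^d$ and the *interior case*, in which $S\subset(0,1)^d$ is a product of closed intervals of positive length. Put

$$q=\sum_i\frac1{\beta_i},\quad b=\min_i\beta_i,\quad \Lambda=\prod_iL_i^{1/\beta_i},\quad I=\frac{2^{d+1}\prod_i\Gamma(1+1/\beta_i)}{\Gamma(q+3)},\quad \psi_n=\Big(\frac{\log n}n\Big)^{\frac1{q+2}}.$$

Korostelev (1993) found the exact constant in front of $\psi_n$ for regression with $d=1$. Donoho (1994) related it to optimal recovery and covered higher smoothness. For model (1), Theorem 1 of Bertin (2004) asserts that in the cube case

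$$\lim_{n\to\infty}\inf_{\hat f}\sup_{f\in\Sigma}\mathbb E_f\,w\big(\psi_n^{-1}\|\hat f-f\|_S\big)=w(C_0),\qquad C_0=\Big(\frac{2q\sigma^2\Lambda}{(q+2)I}\Big)^{\frac1{q+2}}, \tag{2}$$

for every continuous non-decreasing $w$ of polynomial growth with $w(0)=0$. Exact constants are also known for densities (Korostelev and Nussbaum, 1999), for adaptation (Lepski, 1992; Bertin, 2005) and for random designs (Gaïffas, 2007). These results all concern the leading term. Gumbel limits are classical for particular estimators (Bickel and Rosenblatt, 1973), but they give no bound over all estimators. We know of no published determination of a further term of the minimax risk, even for $d=1$.

We determine the minimax risk up to a relative error $o(1/\log n)$, for all $d$, $\beta$ and $L$. For example, if $d=\beta=L=\sigma=1$ and $\gamma$ is Euler's constant, then

$$\inf_{\hat f}\sup_{f\in\Sigma}\mathbb E_f\|\hat f-f\|_{[0,1]}=\Big(\frac{\log n}n\Big)^{1/3}\Big(1-\frac{5\log\log n}{6\log n}+\frac{\gamma+\log(\sqrt3\,\pi^{-3/2})+o(1)}{\log n}\Big).$$

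Our result also corrects (2). The constant $C_0$ is right in the interior case, but in the cube case it must be multiplied by $(2^{d-1}/(bq))^{1/(q+2)}$.

The hardest pairs of signals differ by a cone. At third order it matters how these pairs fit together, and we encode this in a graph. A Perron vector of the graph gives the least favourable prior. An approximate eigenfunction gives a nonlinear correction to the kernel estimator.

Several ingredients come from earlier work. The cone kernel and the use of product priors are those of Korostelev and Bertin. Goldenshluger et al. (2015) balance pairwise tests by means of a Perron vector. Squared principal eigenfunctions appear as priors in Levit (1980) and Bickel (1981). Proposition 2 is a uniform version of the situation, described in Piterbarg (1996), where a single point determines a Gaussian tail. The eigenvalue computation behind $2/\pi$ is that of Lieb et al. (1961).

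Section 2 contains the estimator and the statements. The upper and lower bounds are proved in Sections 3 and 4, and the graph is studied in the Appendix.

## 2 The estimator and main result

For $\alpha\in(0,1]^k$ and $x,t\in\mathbb R^k$ let

$$\rho(x,t)=\sum_i|x_i-t_i|^{\alpha_i},\qquad B_t=\{x:\rho(x,t)<1\},\qquad\phi_t=(1-\rho(\cdot,t))_+ .$$

Let $\mathcal F(E)$ be the set of functions on $E$ that are 1-Lipschitz for the metric $\rho$. It is stable under maxima and minima. We also use the following gluing rule.

**(G)** If $g_j\in\mathcal F(\mathbb R^k)$, $|g_j|\le(B-\rho(\cdot,E_j))_+$, and the sets $E_j$ are at mutual $\rho$-distance at least $2B$, then $\sum_jg_j\in\mathcal F(\mathbb R^k)$.

Indeed, at most one term is non-zero at any point, and $g_j(x)g_l(x')\neq0$ with $j\ne l$ implies $|g_j(x)|+|g_l(x')|\le\rho(x,x')$.

The *flip graph* $\mathcal G_N$, for an integer $N\ge1$, has vertex set $\mathcal F(\mathbb R^k)$. Two functions are adjacent if their difference is $\pm2\phi_t$ for some $t\in[0,N]^k$, called the centre of the edge. Let $\lambda_N$ be the supremum of the spectral radii of the adjacency matrices of its finite subgraphs.

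**Lemma 1.** *The supremum $\lambda_N$ is attained by a finite connected subgraph. At most $C_N\lambda_N^m$ walks of length $m$ start from any vertex of $\mathcal G_N$. The limit*

$$\kappa(\alpha)=\lim_{N\to\infty}\lambda_N/N^k$$

*exists, and $2^{-\sum_i1/\alpha_i}\le\kappa(\alpha)<\infty$.*

This lemma, like the later ones, is proved in the Appendix.

On $\mathbb R^d$ we take $\alpha=\beta$. Dirichlet's integral gives $\int\phi_0^2=I$ and $\int\phi_0=(q+2)I/2$. Set $I_j=2^{j-d}I$ and $A_j=(q+2)I_j/2$.

A face of the cube is obtained by fixing some coordinates, possibly none, at 0 or 1. The other coordinates are called free. We single out some *critical faces*, of dimension $k$, and define three constants $a,\kappa,V_0$.

- In the interior case the only critical face is the cube itself. We put $k=d$, $a=q$, $\kappa=\kappa(\beta)$ and $V_0=\Lambda\operatorname{vol}(S)$.
- In the cube case, $k=1$ if exactly one $\beta_i$ equals $b$, and $k=2$ otherwise. A $k$-dimensional face is critical if all its free coordinates have exponent $b$. We put $a=k/b$, and $\kappa=\kappa(b)$ or $\kappa(b,b)$ respectively. Finally $V_0=2^{d-k}\sum_J\prod_{i\in J}L_i^{1/b}$, where $J$ runs over the $k$-element subsets of $\{i:\beta_i=b\}$.

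In the rest of Sections 2–4, $\lambda_N$ refers to the free exponents of a critical face. Define

$$\nu=\frac a{q+2},\qquad C_*=\Big(\frac{2\nu\sigma^2\Lambda}{I_k}\Big)^{\frac1{q+2}},\qquad c_*=\log\frac{\kappa V_0}{2\sqrt{\pi\nu}\,C_*^a},$$

$$\tau_n=\nu\log n-\Big(\nu+\frac12\Big)\log\log n+c_*,\qquad \delta_n=C_*\Big(\frac{\tau_n}{\nu n}\Big)^{\frac1{q+2}},$$

and the normalized error

$$\xi_n(\hat f,f)=(q+2)\tau_n\big(\delta_n^{-1}\|\hat f-f\|_S-1\big).$$

We rescale with the bandwidths $h_i=(\delta_n/L_i)^{1/\beta_i}$. The function $g(x)=f(h_1x_1,\dots,h_dx_d)/\delta_n$ ranges over $\mathcal F(\mathbb R^d)$, and (1) becomes

$$X(\chi)=\langle g,\chi\rangle+\varepsilon W(\chi),\qquad\chi\in L^2(D),\qquad D=\prod_i[0,1/h_i],\qquad\varepsilon^2=\frac{I_k}{2\tau_n},$$

where $W$ is white noise on $D$. Write $S_n$ for the rescaled $S$, $u_j=\sqrt{I_j}/\varepsilon$, and $\bar\Phi$ for the standard normal tail. The critical faces of $D$ meet $S_n$ in total $k$-volume $V_n=V_0\delta_n^{-a}$. The constants were chosen so that

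$$\xi_n=A_k\varepsilon^{-2}\big(\|\hat g-g\|_{S_n}-1\big),\qquad\kappa V_n\bar\Phi(u_k)\to1. \tag{3}$$

Near a face of dimension $j$ we permute and reflect coordinates, so that the face lies in $\mathbb R^j\times\{0\}$ and $D$ is locally $\mathbb R^j\times[0,\infty)^{d-j}$. For a critical face, consider the *block* and its *window*

$$Q=[0,N]^k\times[0,1]^{d-k},\qquad Q^+=[-1,N+1]^k\times[0,2]^{d-k}.$$

For $s=\pm1$, call $t$ a *tip of sign $s$* of a function $g$ if $g=g(t)+s\rho(\cdot,t)$ on the part of $B_t$ where $g$ is defined. For $g\in\mathcal F(Q^+)$, let $Z_s(g)$ be the set of such tips in $[0,N]^k\times\{0\}$.

**Lemma 2.** *The sets $Z_s(g)$ have at most $C_N$ elements. There are continuous functions $\chi_1,\dots,\chi_m$ on $Q^+$ with zero integral, and a bounded Lipschitz function $\Psi:\mathbb R^m\to[1,\infty)$, such that $\Psi[g]=\Psi((\langle g,\chi_l\rangle)_{l\le m})$ satisfies*

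$$\sum_{s=\pm1}\ \sum_{t\in Z_s(g)}\Psi[g+2s\phi_t]\le(\lambda_N+1)\Psi[g]\qquad\text{for all }g\in\mathcal F(Q^+). \tag{4}$$

Along each critical face, place translates of $Q$ on a grid of step $N+2$. Keep those whose windows have all free coordinates in $[2,1/h_i-2]$. For large $n$, all windows have disjoint interiors. In the coordinates of a block, put

$$\Xi(t)=\log\frac{\Psi[X+\phi_t]}{\Psi[X-\phi_t]},\qquad t\in Q,$$

where $\langle X,\chi_l\rangle$ means $X(\chi_l)$. Outside the blocks put $\Xi=0$. Define

$$\hat g_{n,N}(t)=\frac{X(\phi_t)+\varepsilon^2\,\Xi(t)}{\int_D\phi_t}. \tag{5}$$

The estimator $f_n^*$ is $\hat g_{n,N_n}$ in the original scale, for a sequence $N_n\to\infty$ chosen in Section 3. The function $\Psi$ comes from a compactness argument, and we make no claim about the cost of computing it.

**Theorem 1.** *Let $G$ have the Gumbel law $\mathbb P(G\le y)=\exp(-e^{-y})$. In both the cube case and the interior case, for every non-decreasing $\ell:\mathbb R\to\mathbb R$ with $|\ell|$ of polynomial growth,*

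$$\lim_{n\to\infty}\inf_{\hat f}\sup_{f\in\Sigma}\mathbb E_f\,\ell(\xi_n(\hat f,f))=\lim_{n\to\infty}\ \sup_{f\in\Sigma}\mathbb E_f\,\ell(\xi_n(f_n^*,f))=\mathbb E\,\ell(G).$$

*The estimator $f_n^*$ does not depend on $\ell$. In particular, for $\ell(y)=y$,*

$$\inf_{\hat f}\sup_{f\in\Sigma}\mathbb E_f\|\hat f-f\|_S=C_*\psi_n\Big(1+\frac{-(\nu+\frac12)\log\log n+c_*+\gamma+o(1)}{a\log n}\Big). \tag{6}$$

**Theorem 2.**

*(i) $\kappa(1)=2/\pi$ and $\kappa(1,1)=1/2$.*

*(ii) $\kappa(b)=2^{-1/b}$ for $1/2\le b<1$.*

*(iii) $1\le2^{1/b}\kappa(b)\le2$ for all $b<1$, and $2^{1/b}\kappa(b)\ge3\sqrt3/5>1$ for $b\le1/3$.*

Thus (6) is fully explicit on the cube, in any dimension, when $\beta=(1,\dots,1)$ or when the smallest exponent is unique and at least $1/2$. The value $2^{-1/b}$ corresponds to bumps with independent signs. For $b=1$ and for $b\le1/3$, dependent signs are strictly harder.

**Remark 1.** Take $\ell(y)=y_+^p$ for the upper bound and indicators of half-lines for the lower bound. It follows that (2) holds with $C_*$ in place of $C_0$. In the interior case $C_*=C_0$. In the cube case

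$$C_*=C_0\big(2^{d-1}/(bq)\big)^{1/(q+2)}.$$

Since $bq\le d\le2^{d-1}$, the two constants agree only if $d=1$, or if $d=2$ and $\beta_1=\beta_2$. The discrepancy comes from the proof of Proposition 2 in Bertin (2004), which gives the boundary kernels the same $L^2$ norm as the interior kernel. Near a face of codimension $j$, their squared norm is in fact $2^j$ times larger.

**Remark 2.** Indicator losses show that the band $f_n^*\pm\delta_n(1+y/((q+2)\tau_n))$ has limiting worst-case coverage $\exp(-e^{-y})$. No band of that width has a larger one.

Theorem 1 follows from two statements. In Section 3 we prove that $\xi_n^*=\xi_n(f_n^*,f)$ satisfies

$$\limsup_n\sup_f\mathbb P_f(\xi_n^*>y)\le\mathbb P(G>y)\quad(y\in\mathbb R),\qquad\sup_f\mathbb P_f(\xi^*_n>y)\le Ce^{-cy}\quad(y\ge0,\ n\ge n_0). \tag{7}$$

In Section 4 we construct, for each $\eta>0$, priors on $\Sigma$ that do not depend on $y$. Under the resulting joint laws $\mathbb Q_n$, every sequence of estimators satisfies

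$$\limsup_n\mathbb Q_n(\xi_n<y)\le\mathbb P(G-\eta<y)\quad(y\in\mathbb R),\qquad\mathbb Q_n(\xi_n<y)\le Ce^{y}\quad(y\le0,\ n\ge n_0). \tag{8}$$

To deduce the theorem, assume $\ell(0)=0$ and write

$$\mathbb E\ell(\xi)=\int_0^\infty\big[\mathbb P(\ell(\xi)>z)-\mathbb P(\ell(\xi)<-z)\big]dz.$$

Apply Fatou's lemma, with the exponential bounds as domination. By (7), the upper limit of the maximal risk of $f_n^*$ is at most $\mathbb E\ell(G)$. By (8), the lower limit of the minimax risk is at least $\mathbb E\ell(G-\eta)$. Since $G$ has a density, this tends to $\mathbb E\ell(G)$ as $\eta\to0$.

## 3 Upper bound

Constants $c,C>0$ without a subscript do not depend on $n$, $N$, $y$ or $g$. The *zone* of a face consists of the $t\in D$ whose free coordinates lie in $[1,1/h_i-1]$ and whose other coordinates are within 1 of their values on the face. The zones cover $D$.

Fix the zone of a face of dimension $j$, and let $\bar t$ be the projection of $t$ on the face. All integrals may be taken over $\mathbb R^j\times[0,\infty)^{d-j}$. Put $A(t)=\int\phi_t$, $I(t)=\int\phi_t^2$, $e_t=\phi_t/\sqrt{I(t)}$, and

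$$\Delta_s(t)=\int\phi_t(x)\big[\rho(x,t)-s(g(x)-g(t))\big]dx\ge0,\qquad H_s(t,g)=\frac{I(t)+\Delta_s(t)}{\sqrt{I(t)}}-\sqrt{I_j}.$$

Say that an *error of sign $s$ and level $y$* occurs at $t$ if $s(\hat g_{n,N}(t)-g(t))>1+y\varepsilon^2/A_k$. Since $\int\phi_t\rho(\cdot,t)=A(t)-I(t)$, this is equivalent to

$$sW(e_t)>u_j+\frac{H_s(t,g)}\varepsilon+\frac{z_s(t)}{u_j},\qquad z_s(t)=\sqrt{\frac{I_j}{I(t)}}\Big(\frac{A(t)}{A_k}y-s\Xi(t)\Big). \tag{9}$$

The function $\phi_0$ has compact support and variation at most 2 along each coordinate line. Hence $\|\phi_t-\phi_{t'}\|_1\le C|t-t'|$. Also $\|\phi_t-\phi_{t'}\|_\infty\le C|t-t'|^b$, so

$$\|\phi_t-\phi_{t'}\|_2^2+\|e_t-e_{t'}\|_2^2\le C|t-t'|^{1+b}. \tag{10}$$

The first proposition shows that the bias cannot be nearly maximal at two close points.

**Proposition 1.** *We have $H_s(t,g)\ge c(\Delta_s(t)+|t-\bar t|)$. There is $r_0>0$ such that, for all $g\in\mathcal F(D)$ and all $t,t'$ in the zone with $|t-t'|\le r_0$,*

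$$H_s(t,g)+H_s(t',g)\ge c|t-t'|.$$

*Proof.* The number $I(t)$ is the integral of $\phi_0^2$ over $\{x:x_i\ge-t_i\text{ for }i>j\}$, and $\phi_0\ge1/2$ near 0. So $I(t)-I_j\ge c|t-\bar t|$, which gives the first claim.

On $B_t\cap B_{t'}$, the non-negative brackets in $\Delta_s(t)$ and $\Delta_s(t')$ differ by $\phi_{t'}-\phi_t+m$, where $m=s(g(t)-g(t'))$ is bounded. Thus

$$\Delta_s(t)+\Delta_s(t')\ge\int(\phi_t\wedge\phi_{t'})\,|\phi_{t'}-\phi_t+m|.$$

Replacing $t,t'$ by $\bar t,\bar t'$, with $m$ fixed, changes this integral by at most $C(|t-\bar t|+|t'-\bar t'|)$. Reflection of the free coordinates about $(\bar t+\bar t')/2$ exchanges $\phi_{\bar t}$ and $\phi_{\bar t'}$. Averaging over this reflection shows that the new integral is at least

$$\int(\phi_{\bar t}\wedge\phi_{\bar t'})|\phi_{\bar t'}-\phi_{\bar t}|=\tfrac12\|\phi_{\bar t'}^2-\phi_{\bar t}^2\|_1-\tfrac12\|\phi_{\bar t'}-\phi_{\bar t}\|_2^2.$$

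For $i\le j$ we have $\int(x_i-t_i)(\phi_{\bar t'}^2-\phi_{\bar t}^2)\,dx=I_j(t_i'-t_i)$. The first term is therefore at least $c|\bar t-\bar t'|$. By (10), the second is at most half of that if $r_0$ is small. The first claim and the triangle inequality finish the proof. □

Let $U$ be a compact subset of the zone, of diameter at most $r\le r_0$. Let $t_*$ minimize $H_s(\cdot,g)$ on $U$, and define

$$E(z)=\big\{\exists t\in U:\ sW(e_t)>u_j+H_s(t,g)/\varepsilon+z/u_j\big\}.$$

**Proposition 2.** *If $r_0$ is small enough, the following hold uniformly in $g$ and $U$.*

*(i) For $n\ge n_0$ and all $z\in\mathbb R$, with $z_-=\max(-z,0)$,*
$$\mathbb P(E(z))\le(1+Cr^b)\exp(-z+z_-/u_j^2)\,\bar\Phi(u_j).$$

*(ii) For fixed $z$, $\eta>0$ and $\chi\in L^2$,*
$$\mathbb P\Big(E(z)\cap\big\{|\varepsilon W(\chi)-s\sqrt{I_j}\langle e_{t_*},\chi\rangle|>\eta\big\}\Big)=o(\bar\Phi(u_j)).$$

*Proof.* Write $u=u_j$, $\zeta=sW(e_{t_*})$ and $R(t)=sW(e_t)-\langle e_t,e_{t_*}\rangle\zeta$. The field $R$ is independent of $\zeta$ and vanishes at $t_*$. By (10), its increments have variance at most $C|t-t'|^{1+b}$. Dudley's entropy bound gives $\mathbb E\sup_{|t-t_*|\le\varrho}R(t)\le C\varrho^{(1+b)/2}$. Borell's inequality says that the supremum of a bounded centred Gaussian field of maximal variance $v^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2v^2)}$ (see Lifshits, 1995, for both results). Hence

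$$\mathbb P\Big(\sup_{|t-t_*|\le\varrho}R(t)>x\Big)\le C\exp(-cx^2/\varrho^{1+b}),\qquad x>0. \tag{11}$$

Proposition 1 and the choice of $t_*$ give $H_s(t,g)/\varepsilon\ge c_1u|t-t_*|$ on $U$. Set

$$M=\sup_{t\in U}\big(R(t)-c_1u|t-t_*|\big)\ge0.$$

Suppose $uM>x>0$. Then for some integer $l\ge0$ there is $t\in U$ with $R(t)>2^lx/u$ and $|t-t_*|\le\min(r,2^{l+1}x/(c_1u^2))$. By (11),

$$\mathbb P(uM>x)\le1\wedge C\sum_{l\ge0}\exp(-c2^lxr^{-b})\le C\exp(-cxr^{-b}).$$

So $\mathbb Ee^{4uM}\le1+Cr^b$ when $r_0$ is small.

Since $0\le\langle e_t,e_{t_*}\rangle\le1$, the event $E(z)$ implies $\zeta_+>u+z/u-M$. The normal hazard rate is increasing, and its value at $u$ lies in $[u,u+1/u]$. Therefore, for large $u$ and all real $x$,

$$\mathbb P(\zeta_+>u+x)\le\bar\Phi(u)\exp(-ux+x_-/u).$$

(For $x<-u$ the right side exceeds 1.) Let $\Omega$ be any event determined by the component of $W$ orthogonal to $e_{t_*}$. Conditioning on that component gives

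$$\mathbb P(E(z)\cap\Omega)\le\bar\Phi(u)\,e^{-z+z_-/u^2}\,\mathbb E\big[e^{2uM}\mathbf 1_\Omega\big]. \tag{12}$$

This proves (i).

For (ii), take $\Omega=\{M>1/2\}\cup\{|sW(\chi)-\langle e_{t_*},\chi\rangle\zeta|>\varepsilon^{-1/2}\}$. Then $\mathbb P(\Omega)\to0$, so (12) is $o(\bar\Phi(u))$ by the Cauchy–Schwarz inequality. Also $\mathbb P(\zeta>u+1)=o(\bar\Phi(u))$. On the rest of $E(z)$ we have $|\zeta-u|\le1$ for large $n$, and therefore $\varepsilon W(\chi)=s\sqrt{I_j}\langle e_{t_*},\chi\rangle+o(1)$. □

**Proposition 3.** *For fixed $N$ and $y$, and any block $Q$,*

$$\limsup_n\ \sup_g\ \frac{\mathbb P_g(\text{an error of level }y\text{ occurs in }Q)}{\bar\Phi(u_k)}\le(\lambda_N+1)e^{-y}.$$

*Proof.* The event depends only on the restrictions of $g$ and $W$ to $Q^+$. It is unchanged when a constant is added to $g$, since $\int\chi_l=0$. By the Arzelà–Ascoli theorem, it suffices to consider signals $g_n$ that converge uniformly to some $g\in\mathcal F(Q^+)$. Then $H_s(\cdot,g_n)\to H_s(\cdot,g)$ uniformly on $Q$. The limit is continuous, and its zero set is $Z_s(g)$ by Proposition 1.

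Fix $s$ and $r\le r_0$. At distance at least $r/2$ from $Z_s(g)$, the functions $H_s(\cdot,g_n)$ are eventually bounded below by a positive constant. As $z_s$ is bounded, (9) and Borell's inequality show that an error there has probability $o(\bar\Phi(u_k))$.

Now let $t_0\in Z_s(g)$ and $U=\{t\in Q:|t-t_0|\le r/2\}$. An error of sign $s$ in $U$ implies $E(z_0)$ for a constant $z_0$. By (10), $\|\sqrt{I_k}e_{t_*}-\phi_{t_0}\|_2\le C\sqrt r$. By Proposition 2(ii), outside an event of probability $o(\bar\Phi(u_k))$, such an error therefore implies

$$|X(\chi_l)-\langle g+s\phi_{t_0},\chi_l\rangle|\le C_N\sqrt r\qquad\text{for all }l.$$

Now $s\Xi(t)=\log(\Psi[X+s\phi_t]/\Psi[X-s\phi_t])$ and $\log\Psi$ is Lipschitz. So in that case, throughout $U$,

$$z_s(t)\ge y-\log\frac{\Psi[g+2s\phi_{t_0}]}{\Psi[g]}-C_{N,y}\sqrt r.$$

Apply Proposition 2(i) with $z$ equal to the right side. Sum over $s$ and $t_0$ using (4), and let $n\to\infty$ and then $r\to0$. □

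We now prove (7). First we show that the non-critical faces are negligible. In the interior case their zones eventually miss $S_n$. In the cube case put $T=\delta_n^{-1/b}$. The zone of a face with $j$ free coordinates, forming a set $J$, is covered by $CT^{j'}$ sets of diameter $r_0$, where $j'=\sum_{i\in J}b/\beta_i\le j$. By (3), $e^{-u_k^2/2}\asymp u_kT^{-k}$. Since $u_j^2=2^{j-k}u_k^2$ and $k2^{-k}=1/2$,

$$T^{j'}\bar\Phi(u_j)\asymp T^{\,j'-2^{j-1}}\,u_k^{\,2^{j-k}-1}. \tag{13}$$

Here $u_k\asymp\sqrt{\log T}$. The power of $T$ is negative unless $j'=j\in\{1,2\}$. In that event the face is critical, except when $j=1$ and $k=2$, and then (13) is of order $u_k^{-1/2}$. So (13) tends to zero for every non-critical face.

Consider a set of diameter $r_0$ in a zone. By (9) and Proposition 2(i), an error at one of its points outside the blocks has probability at most $C_y\bar\Phi(u_j)$. For $y\ge0$ we may take $C_y=Ce^{-c_0y}$, with $0<c_0\le1$. If points of the blocks are included, the bound is multiplied by a constant $C_N$, because $\Xi$ is bounded. Thus $P_{n,N}(y)=\sup_g\mathbb P_g(\xi_n>y)$, computed for the estimator (5), satisfies

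$$P_{n,N}(y)\le C_Ne^{-c_0y}\qquad(y\ge0,\ n\ge n_0). \tag{14}$$

The number of blocks meeting $S_n$ is $(1+o(1))V_n/(N+2)^k$. Errors in different blocks are independent, since the windows do not overlap. For large $n$, the rest of the critical zones within $S_n$ is covered by $CV_n/N$ sets of diameter $r_0$. Proposition 3, (3) and (13) give

$$\limsup_nP_{n,N}(y)\le1-\exp\Big(-\frac{\lambda_N+1}{\kappa(N+2)^k}e^{-y}\Big)+\frac{C_y}N. \tag{15}$$

The right side tends to $\mathbb P(G>y)$ as $N\to\infty$. For $y\ge0$ it is at most $C'e^{-c_0y}$, with $C'$ independent of $N$.

Enumerate the rationals. Choose $n_1<n_2<\cdots$ so that two conditions hold for $n\ge n_N$:

- at the first $N$ rationals, $P_{n,N}$ exceeds the right side of (15) by at most $1/N$;
- $P_{n,N}(l)\le2C'e^{-c_0l/2}$ for all integers $l\ge0$.

The second condition can be met because (14) handles all large $l$ and (15) handles the finitely many others. Put $N_n=\max\{N:n_N\le n\}$. Monotonicity in $y$ now gives (7).

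**Remark 3.** The kernel estimator obtained by setting $\Xi=0$ satisfies (14), so it attains the first two terms of (6). When $k=1$ it never attains the law in Theorem 1. For $b<1$, take $g=\max_l\phi_{t_l}$ with centres spaced by 2 along the critical edges. By (9), errors of sign $-1$ occur at the centres independently, each with probability $\bar\Phi(u_1+y/u_1)$. So $\liminf\mathbb P_g(\xi_n>y)\ge1-\exp(-e^{-y}/(2\kappa))$, and $2\kappa<1$ by Theorem 2. For $d=b=1$, take $g=\operatorname{dist}(\cdot,2\mathbb Z)$, which has tips of alternating signs at the integers. The corresponding variables $sW(e_t)$ have non-positive correlations. Slepian's inequality gives the lower bound $1-\exp(-\frac\pi2e^{-y})$.

## 4 Lower bound

Fix a large $N$, and use the coordinates of a critical face.

**Lemma 3.** *There are a finite connected graph $\mathcal H$ with spectral radius $\lambda_N$ and functions $g_v\in\mathcal F(\mathbb R^d)$, $v\in\mathcal H$, which are distinct on $\mathbb R^k\times\{0\}$, with the following properties. If $v\sim v'$, then $g_{v'}-g_v=\pm2\phi_t$ for some $t\in[0,N]^k\times\{0\}$. Unless $d=b=1$, $\|g_v-g_{v'}\|_\infty\le2$ for all $v,v'$.*

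A prior on these functions would serve for a single level $y$. To cover all levels at once, we add a small random vertical shift.

Let $\Pi$ be the coordinatewise projection onto $[-1,N+1]^k\times[-1,1]^{d-k}$. It does not increase $\rho$, and $\phi_t\circ\Pi=\phi_t$ for the centres above. So we may assume $g_v=g_v\circ\Pi$. Put

$$d_i(x)=|x_i-(\Pi x)_i|,\qquad\omega=\Big(1-\sum_id_i\Big)_+,\qquad g_{v,\theta}=g_v+\theta\omega.$$

Then $g_{v,\theta}\in\mathcal F(\mathbb R^d)$ for $|\theta|\le b/(N+3)$. To see this, let $l_i=|(\Pi x)_i-(\Pi x')_i|\le N+2$ and $l_i'=1\wedge|d_i(x)-d_i(x')|$. We have $l_i+l_i'\le|x_i-x_i'|$, and by concavity

$$|g_{v,\theta}(x)-g_{v,\theta}(x')|\le\sum_i\big(l_i^{\beta_i}+|\theta|l_i'\big)\le\sum_i(l_i+l_i')^{\beta_i}\le\rho(x,x').$$

These functions are bounded by a constant $B=B(N)$. They all coincide outside $P=[-2,N+2]^k\times[-2,2]^{d-k}$.

Next we repeat them along the face. Let $K=N^{1-b/2}$. Let $\Theta$ fold each of the first $k$ coordinates onto $[-K,N+K]$ by successive reflections. This divides $\mathbb R^d$ into cells, on each of which $\Theta$ is an isometry. Give each cell its own parameter $(v,\theta)$, and let $g=g_{v,\theta}\circ\Theta$ on that cell.

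We claim that $g\in\mathcal F(\mathbb R^d)$. If $d=b=1$, this follows from continuity at the ends of the cells. Otherwise, note that $\Theta$ does not increase distances in any coordinate. So we need only consider $x,x'$ in different cells with $\Theta x,\Theta x'\in P$. For some $i\le k$ we then have

$$|x_i-x_i'|\ge|(\Theta x)_i-(\Theta x')_i|+2(K-2).$$

By concavity, and for $N$ large,

$$\rho(x,x')-\rho(\Theta x,\Theta x')\ge(N+2K)^{\beta_i}-(N+4)^{\beta_i}\ge3.$$

Since $\|g_{v,\theta}-g_{v',\theta'}\|_\infty\le3$, the claim follows.

Do this for each critical face $F$. Retain the copies of $P$ whose free coordinates lie in the corresponding sides of $S_n$, at a large constant distance from the endpoints. Let $E_F$ be their union, and freeze the parameters of the other cells. If the constant and $n$ are large enough, the sets $E_F$ are at mutual $\rho$-distance at least $2B$. Truncate the function built for $F$ at the levels $\pm(B-\rho(\cdot,E_F))_+$, and sum over $F$.

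By (G), the sum is in $\mathcal F(\mathbb R^d)$. On each retained copy of $P$ it is a reflected translate of $g_{v,\theta}$. Elsewhere it does not depend on the parameters. The number of retained copies is

$$M_n=(1+o(1))V_n/(N+2K)^k.$$

Let $(p_v)$ be the positive Perron vector of $\mathcal H$ with $\sum p_v^2=1$. Under the prior, the retained copies have independent parameters. In each copy, $v$ has probability $p_v^2$, and $\theta$ is independent of $v$ and uniform on $[-\varepsilon,\varepsilon]$.

Consider the experiment formed by the observations on one copy. Say that an estimator *fails* if $|\hat g(t)-g_{v,\theta}(t)|\ge1+y\varepsilon^2/A_k$ at the centre $t$ of some edge of $\mathcal H$.

**Proposition 4.** *Uniformly over all estimators and all $|y|\le\varepsilon^{-1/2}$, the Bayes probability of failure in one copy is at least $(1+o(1))\lambda_Ne^{-y}\bar\Phi(u_k)$.*

*Proof.* Let $\mathcal X$ be the finite set of non-zero differences $g_v-g_{v'}$. For each edge, set

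$$\Omega_{vv'}=\Big\{\big|X(\chi)-\tfrac12\langle g_v+g_{v'},\chi\rangle\big|<\tfrac14\|\chi\|_2^2\ \text{ for all }\chi\in\mathcal X\Big\}.$$

For $v'\ne v''$, the events $\Omega_{vv'}$ and $\Omega_{vv''}$ are disjoint, as the choice $\chi=g_{v'}-g_{v''}$ shows. Let $F_{v,\theta}$ be the failure event for the parameter $(v,\theta)$. The Bayes probability of failure is at least

$$\sum_v\sum_{v'\sim v}\frac{p_v^2}{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}\mathbb P_{v,\theta}(F_{v,\theta}\cap\Omega_{vv'})\,d\theta. \tag{16}$$

Take an edge with $g_{v'}=g_v+2\phi_t$, and put $\vartheta=y\varepsilon^2/A_k=o(\varepsilon)$. For $|\theta|\le\varepsilon-|\vartheta|$, pair $(v,\theta-\vartheta)$ with $(v',\theta+\vartheta)$. The two signals are $m-z$ and $m+z$, where

$$m=\tfrac12(g_v+g_{v'})+\theta\omega,\qquad z=\phi_t+\vartheta\omega.$$

Since $z(t)=1+\vartheta$, every estimate fails for at least one of them. Since $\omega=1$ on the support of $\phi_t$, the number $u=\|z\|_2/\varepsilon$ satisfies

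$$u^2=\varepsilon^{-2}\big(I_k+2\vartheta A_k+\vartheta^2\|\omega\|_2^2\big)=u_k^2+2y+O(\varepsilon).$$

With respect to $\mathbb P_m$, the two likelihood ratios are $\exp(\mp u\zeta-u^2/2)$, where $\zeta=W(z/\|z\|_2)$. So the two paired terms $p_v^2\mathbb P_{v,\theta-\vartheta}(\cdot)$ and $p_{v'}^2\mathbb P_{v',\theta+\vartheta}(\cdot)$ in (16) add up to at least

$$p_vp_{v'}e^{-u^2/2}\,\mathbb E_m\Big[\mathbf 1_{\Omega_{vv'}}\exp\big(-|u\zeta+\log(p_{v'}/p_v)|\big)\Big].$$

Decompose each $W(\chi)$, $\chi\in\mathcal X$, into a multiple of $\zeta$ and an independent part. This shows that, under $\mathbb P_m$, the event $\Omega_{vv'}$ contains the intersection of $\{|\zeta|\le1\}$ with an independent event of probability $1-o(1)$. The expectation is therefore at least $(2+o(1))/(u\sqrt{2\pi})$.

Hence the edge contributes at least $(2+o(1))p_vp_{v'}e^{-y}\bar\Phi(u_k)$ to (16). The sum of $2p_vp_{v'}$ over the edges is $\lambda_N$. □

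We now prove (8). If $\xi_n<y$, no copy fails. Given all the data, the parameters of the copies are independent, and each has the posterior law from its own experiment. The conditional probability of no failure is thus at most the product of the best posterior success probabilities of the copies.

These factors are independent. Each is a supremum over finitely many values $\hat g(t)$, which may be taken rational because success is defined by strict inequalities. So each factor is approached by measurable rules, and Proposition 4 bounds its mean. Consequently

$$\mathbb Q_n(\xi_n<y)\le\exp\big(-(1+o(1))M_n\lambda_Ne^{-y}\bar\Phi(u_k)\big),\qquad|y|\le\varepsilon^{-1/2}.$$

By (3), $M_n\lambda_N\bar\Phi(u_k)\to\lambda_N/(\kappa(N+2K)^k)$, and this exceeds $e^{-\eta}$ if $N$ is large. For large $n$ we obtain

$$\mathbb Q_n(\xi_n<y)\le\exp(-e^{-y-\eta}),\qquad|y|\le\varepsilon^{-1/2}.$$

This gives (8), except for the range $y<-\varepsilon^{-1/2}$. In that range the probability is at most $\exp(-e^{\varepsilon^{-1/2}-\eta})\le\exp(-A_k\varepsilon^{-2})$, and by (3) it vanishes for $y\le-A_k\varepsilon^{-2}$. So it is at most $e^y$. This proves (8) and Theorem 1.

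## 5 Appendix

We work in $\mathbb R^k$ with exponents $\alpha$. If $g$ and $g+2s\phi_t$ both belong to $\mathcal F(\mathbb R^k)$, then $t$ is a tip of $g$ of sign $s$. Indeed, for $x\in B_t$, the two Lipschitz conditions give $s(g(x)-g(t))\le\rho(x,t)$ and $s(g(x)-g(t))\ge\rho(x,t)$ respectively.

**Lemma 4.** *Let $t\ne t'$ be tips of $g$, of signs $s$ and $s'$. Then $B_t\cap B_{t'}=\emptyset$, except possibly when $k=\alpha_1=1$ and $s\ne s'$. In that case $|t-t'|\ge1$.*

*Proof.* Suppose that the open set $O=B_t\cap B_{t'}$ is not empty. The function $s\rho(\cdot,t)-s'\rho(\cdot,t')$ is constant on $O$. So for every $x\in O$ and every $i$, the function $z\mapsto s|z-t_i|^{\alpha_i}-s'|z-t_i'|^{\alpha_i}$ is constant near $x_i$.

Let $s=s'$, and choose $i$ with $t_i\neq t_i'$. This function is strictly monotone between $t_i$ and $t_i'$. But projection onto the box spanned by $t$ and $t'$ maps $O$ into itself, which is a contradiction.

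Let $s\ne s'$. Local constancy forces $\alpha_i=1$, with $x_i$ strictly between $t_i$ and $t_i'$, for all $i$ and all $x\in O$. Join $t$ to $t'$ by changing one coordinate at a time. This path has length $\rho(t,t')<2$, so its midpoint is in $O$. If $k\ge2$, some coordinate of the midpoint equals $t_i$ or $t_i'$, which is again a contradiction. If $k=1$, then $|t-t'|\ge1$, because $t$ is the only local extremum of $g$ in $B_t$. □

**Proof of Lemma 1.** Suppose first that $\alpha\ne(1)$. By Lemma 4, adjacent vertices have the same tips, apart from the sign of one of them. Let $t_1,\dots,t_p$ be the centres of the edges of a connected component. Their balls are disjoint, so $p\le(N+2)^k/\operatorname{vol}(B_0)$. The vertices of the component have the form

$$g_\varsigma=m+\sum_{j=1}^p\varsigma_j\phi_{t_j},\qquad\varsigma\in\{-1,1\}^p, \tag{17}$$

where $m$ is a fixed continuous function, equal to a constant $m_j$ on each $B_{t_j}$. So the components are subgraphs of hypercubes of bounded dimension. They have finitely many isomorphism types, and the first two assertions follow.

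Now let $\alpha=(1)$. Let $\mathcal E$ be the graph on the words in $\{-1,1\}^{N+2}$ whose edges exchange two unequal neighbouring letters. Identify the word that has its plus signs at $i_1<\dots<i_p$ with the exterior product of the corresponding basis vectors of $\mathbb R^{N+2}$. The adjacency matrix of $\mathcal E$ then becomes the adjacency matrix of the path on $N+2$ vertices, extended to the exterior algebra as a derivation. Its eigenvalues are the sums of distinct eigenvalues of the path. Its spectral radius is therefore

$$\mu_N=\sum_{j=1}^{N+2}\Big(2\cos\frac{\pi j}{N+3}\Big)_+\sim\frac{2N}\pi. \tag{18}$$

Read a word as the slopes, on the unit intervals of $[-1,N+1]$, of a function that vanishes at $-1$ and has slope 0 elsewhere. This embeds $\mathcal E$ in $\mathcal G_N$.

Conversely, fix a vertex $g$. Degrees are bounded by Lemma 4, so its component is countable. Choose $x\in(0,1)$ such that $g$ is differentiable on $x+\mathbb Z$ and this set contains no centre of an edge of the component. Map each function of the component to the word of signs of its derivative at $x-1,x,\dots,x+N$, counting 0 as negative. An edge centred at $t$ exchanges the two unequal letters on either side of $t$. Different edges at one vertex exchange different pairs, because their centres are at least 1 apart. So walks from $g$ map injectively to walks in $\mathcal E$, and at most $2^{N+2}\mu_N^m$ of them have length $m$. Hence $\lambda_N=\mu_N$, and the first two assertions hold.

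For general $\alpha$, cover $[0,N']^k$ by translates of $[0,N]^k$, and split the edges of a finite subgraph of $\mathcal G_{N'}$ accordingly. The triangle inequality for operator norms gives $\lambda_{N'}\le\lceil N'/N\rceil^k\lambda_N$. Thus $\lambda_N/N^k$ converges to its infimum. Finally, take the $t_j$ on a grid with steps $2^{1/\alpha_i}$. By (G), all the functions $\sum\pm\phi_{t_j}$ are vertices. They form a hypercube, whose spectral radius is its dimension. This gives the lower bound on $\kappa(\alpha)$. □

**Proof of Lemma 2.** Restrict $g\in\mathcal F(Q^+)$ to the face, and extend it to $\mathbb R^k$ by composing with the projection onto $[-1,N+1]^k$. This operation preserves the tips in $Z_s(g)$ and commutes with adding $2s\phi_t$. By Lemma 4, the points of $Z_s(g)$ are uniformly separated, so their number is bounded.

Let $\mathcal K$ be the compact space of functions on $Q^+$ that are 3-Lipschitz for $\rho$, modulo constants. For bounded $p:\mathcal K\to[0,\infty)$, define

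$$\mathcal Ap(g)=\sum_s\sum_{t\in Z_s(g)}p(g+2s\phi_t)\quad\text{if }g\in\mathcal F(Q^+),\qquad\mathcal Ap(g)=0\quad\text{otherwise}.$$

The set $\mathcal F(Q^+)$ is closed, limits of tips are tips, and separated tips cannot merge. Hence $\mathcal A$ preserves upper semicontinuity. It also commutes with decreasing limits.

The quantity $\mathcal A^m1(g)$ counts sequences of $m$ moves of which the first $m-1$ stay in $\mathcal F(Q^+)$. By Lemma 1 and the operation above, it is at most $C_N\lambda_N^{m-1}$. Put $\lambda=\lambda_N+1/2$, and fix $m$ with $\mathcal A^m1<\lambda^m$.

We construct continuous functions $p_0=1,p_1,\dots,p_m$ such that

$$p_{j+1}\ge\mathcal Ap_j,\qquad\mathcal A^{m-j}p_j<\lambda^m.$$

Given $p_j$, write the upper semicontinuous function $\mathcal Ap_j$ as a decreasing limit of continuous functions $p^{(l)}$. The compact sets $\{\mathcal A^{m-j-1}p^{(l)}\ge\lambda^m\}$ decrease to the empty set. So one of them is empty, and we take the corresponding $p^{(l)}$ as $p_{j+1}$.

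The function $p=\sum_{j<m}\lambda^{-j}p_j\ge1$ is continuous, and

$$\mathcal Ap\le\lambda(p-1+\lambda^{-m}p_m)\le\lambda p.$$

The functionals $\langle\cdot,\chi\rangle$, with $\chi$ continuous and $\int\chi=0$, separate the points of $\mathcal K$. By the Stone–Weierstrass theorem, $p$ is uniformly approximated by a polynomial in finitely many of them. Compose this polynomial with the projection onto a large ball, and take its maximum with 1. The result $\Psi$ is bounded and Lipschitz. The sum in (4) has a bounded number of terms, so (4) holds if the approximation is close enough. □

**Proof of Lemma 3.** Take an optimal subgraph from Lemma 1. If $k=d$, the assertions follow from the definition of $\mathcal G_N$ and from (17).

Let $k<d$. Then $\alpha\ne(1)$, because $k=1<d$ forces $b<1$. So (17) applies. We check that $m\in\mathcal F(\mathbb R^k)$. The function $m$ is locally constant on $O=\bigcup_jB_{t_j}$, and it equals a vertex $g_\varsigma$ outside $O$. If the segment from $x$ to $x'$ lies in $O$, then $m(x)=m(x')$. Otherwise, let $z$ and $z'$ be its first and last points outside $O$. Then

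$$|m(x)-m(x')|=|g_\varsigma(z)-g_\varsigma(z')|\le\rho(z,z')\le\rho(x,x').$$

For $(x,z)\in\mathbb R^k\times\mathbb R^{d-k}$, put $r(z)=\sum_{i>k}|z_i|^{\beta_i}$. Extend each vertex $g_\varsigma$ by

$$\operatorname{median}\{g_\varsigma(x)-r(z),\ m(x),\ g_\varsigma(x)+r(z)\}=m(x)+\sum_j\varsigma_j\phi_{(t_j,0)}(x,z).$$

The left side belongs to $\mathcal F(\mathbb R^d)$, and the right side gives the other properties. □

**Proof of Theorem 2.** (i) The value $\kappa(1)=2/\pi$ follows from (18). For $\alpha=(1,1)$ the balls have area 2, so Lemma 4 bounds the degrees by $(N+2)^2/2$. Conversely, the integer points with even coordinate sum have density $1/2$ and mutual distances at least 2. By (G) they carry a hypercube.

(ii) Consider a component (17) with $t_1<\dots<t_p$. Put $D_j=t_{j+1}-t_j$ and $x_j=2^{-1/b}D_j$. Call the gap *short* if $x_j<1$.

The component is connected and each sign changes along some edge. So $(\varsigma_j,\varsigma_{j+1})$ takes at least three values. Comparing the function at $t_j$ and $t_{j+1}$, we see that the value $(\pm1,\mp1)$ requires $2\pm(m_j-m_{j+1})\le D_j^b$. Across a short gap, exactly one of these two values therefore occurs, and $|m_j-m_{j+1}|\ge2-D_j^b$.

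A value with equal signs also occurs. Comparing each centre with the nearest endpoint of the other ball gives $1+|m_j-m_{j+1}|\le(D_j-1)^b$. For a short gap and $b\ge1/2$ we deduce

$$\tfrac32\le x_j^b+(x_j-2^{-1/b})^b\le\sqrt{x_j}+\sqrt{x_j-1/4},\qquad\text{so}\qquad x_j\ge\tfrac{25}{36}.$$

Let $X_j$ be the adjacency matrix of the edges centred at $t_j$, so that $\|X_j\|\le1$. We claim that

$$\big\|\tfrac14X_{j-1}+\tfrac12X_j+\tfrac14X_{j+1}\big\|\le\tfrac12(x_{j-1}+x_j). \tag{19}$$

This matrix is a direct sum over the values of the other signs, so we may fix them. There are three cases.

- If neither gap is short, the norm is at most 1.
- If exactly one gap is short, the two signs next to it move on a path with three vertices. The norm is at most $(\sqrt5+1)/4<61/72$.
- If both gaps are short, the allowed triples lie in one of two weighted graphs. One is a path with weights $\frac14,\frac12,\frac14$, of norm $(1+\sqrt2)/4$. The other is a square with weights $\frac14$ and one pendant edge of weight $\frac12$, of norm $((2+\sqrt2)/8)^{1/2}$. Both norms are less than $25/36$.

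This proves (19). Summing over $j$ gives $\|\sum_jX_j\|\le2+2^{-1/b}N$. Lemma 1 gives the matching lower bound.

(iii) Suppose that $g$, $g+2s\phi_t$ and $g+2s\phi_{t'}$ are vertices, with $t\ne t'$. The two balls are disjoint, so $2\pm(g(t)-g(t'))\le|t-t'|^b$ for both signs. Thus $|t-t'|\ge2^{1/b}$, and the degrees are at most $2(2^{-1/b}N+1)$. With Lemma 1, this gives the first assertion.

Let $b\le1/3$ and $D_0=2^{1/b}/\sqrt3$. Then $(D_0-1)^b\ge2(3^{-1/2}-1/8)^{1/3}>3/2$, and $\Delta=2-D_0^b$ lies in $(0,1/2)$. For $1\le j\le p=\lfloor N/D_0\rfloor$ put $t_j=jD_0$, with $m_j=\Delta$ for odd $j$ and $m_j=0$ for even $j$. Define

$$U_j=m_j+1-\rho(\cdot,t_j),\qquad U_j'=m_j-1+\rho(\cdot,t_j),\qquad g_\varsigma=\min\Big(\max_iU_i,\ \min_{j:\varsigma_j=-1}U_j'\Big)\in\mathcal F(\mathbb R).$$

On $B_{t_i}$ we have $U_j\le m_i\le U_j'$ for $j\ne i$. Outside all the balls we have $U_i\le U_j'$ for all $i,j$, because there $\rho(\cdot,t_i)+\rho(\cdot,t_j)\ge1+(D_0-1)^b$ when $i\neq j$. Everywhere,

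$$U_j'-U_i\ge m_j-m_i-2+(|i-j|D_0)^b.$$

For $i\ne j$ the right side is non-negative, unless $i$ is odd and $|i-j|=1$. This follows from the definition of $\Delta$, from $(2D_0)^b\ge2$, and from $D_0^b+(3D_0)^b\ge2(3D_0^2)^{b/2}=4$.

Let $E$ be the set of odd $j$ with $\varsigma_j=1$ and even $j$ with $\varsigma_j=-1$. If $E$ contains no two consecutive integers, the preceding inequalities give

$$g_\varsigma=\max_iU_i-2\sum_{j:\varsigma_j=-1}\phi_{t_j}.$$

So $\mathcal G_N$ contains the graph of these sets $E$, in which two sets are adjacent if they differ by one element.

Let $Z_p(z)=\sum_Ez^{|E|}$. The Rayleigh quotient of the vector $((2/3)^{|E|})_E$ is $3zZ_p'(z)/Z_p(z)$ at $z=4/9$. The recursion $Z_p=Z_{p-1}+zZ_{p-2}$ has dominant root $\mu(z)=(1+\sqrt{1+4z})/2$. The quotient is therefore asymptotic to $3pz\mu'(z)/\mu(z)=3p/5$. Since $p\sim\sqrt3\,2^{-1/b}N$, the second assertion follows. □

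## References

Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli*, 10(5):873–888.

Bertin, K. (2005). Sharp adaptive estimation in sup-norm for $d$-dimensional Hölder classes. *Math. Methods Statist.*, 14:267–298.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9:1301–1309.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.*, 1:1071–1095.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99:145–170.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, 77:782–794.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.*, 9:1645–1712.

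Korostelev, A. (1993). An asymptotically minimax regression estimator in the uniform norm up to a constant. *Theory Probab. Appl.*, 38(4).

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, 5:1099–1118.

Lepski, O. V. (1992). On problems of adaptive estimation in white Gaussian noise. *Adv. Soviet Math.*, 12:87–106.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.*, 25:552–568.

Lieb, E., Schultz, T., and Mattis, D. (1961). Two soluble models of an antiferromagnetic chain. *Ann. Physics*, 16:407–466.

Lifshits, M. A. (1995). *Gaussian random functions*. Kluwer, Dordrecht.

Piterbarg, V. I. (1996). *Asymptotic methods in the theory of Gaussian processes and fields*. American Mathematical Society, Providence, RI.
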